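# Computational Thresholds for Community Recovery in Semirandom Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery in the $d$-uniform hypergraph stochastic block model with $k$ communities, after a monotone adversary has added hyperedges inside communities and deleted hyperedges across them. For graphs, such changes cost nothing. For hypergraphs, we give a polynomial-time algorithm that needs $O(n^{t/2}\log n)$ hyperedges, where an explicit linear program determines the integer $t$ from the ratio of the two hyperedge densities. When $t=2$, the algorithm reaches the sharp information-theoretic threshold. When $t>2$, the exponent is optimal under the planted constraint satisfaction conjecture, except possibly at finitely many ratios. We also prove a matching unconditional bound for low-degree tests.

## 1 Introduction

The stochastic block model (SBM) is the standard benchmark for community detection, and exact recovery in it has a sharp threshold at logarithmic average degree [1]. To rule out algorithms that depend on the precise statistics of the model, Feige and Kilian [12] studied a *monotone adversary*, who may add edges inside communities and delete edges between them. These changes only strengthen the planted partition. For exact recovery in graphs they are harmless, since semidefinite programs tolerate them down to the information-theoretic threshold [2, 18]. They do move the threshold for weak recovery [25], and they affect the computational threshold for planted dense subgraphs [5].

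For hypergraphs, the exact recovery threshold is also known, and without an adversary it is attained by spectral methods followed by local refinement [9, 21, 29]. Neither step is designed to withstand monotone changes. Kim, Bandeira and Goemans [21] proposed a semidefinite program on the clique expansion and showed that it misses the threshold for hyperedges of size at least four. Gaudio and Joshi [15] determined the threshold of that program and proved that it tolerates monotone changes *of the expanded graph*. Deleting a crossing hyperedge is generally not such a change, because it also removes pairs inside a community. Other semirandom results concern independent sets and colorable subhypergraphs [22], or constraint satisfaction problems (CSPs) with worst-case scopes and random signs [17]. These works leave open whether hypergraph communities can be recovered efficiently against a monotone adversary at the threshold, and how many hyperedges are needed if they cannot.

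We answer both questions for every hyperedge size $d\ge3$ and every number $k\ge2$ of equal communities. Let $\rho>1$ be the ratio of the hyperedge densities within and across communities. Our contributions are the following.

- We define critical ratios $\rho_2\ge\rho_3\ge\dots\ge\rho_d=1$ by linear programs. If $\rho>\rho_t$, we recover the communities in polynomial time from $O(n^{t/2}\log n)$ hyperedges, against every monotone adversary. For $t=2$ we attain the sharp constant.
- If $\rho<\rho_{t-1}$, we show that deletions alone turn the model into a planted CSP that is conjectured to require $n^{t/2-o(1)}$ hyperedges. We prove the corresponding low-degree bound.
- We compute $\rho_2$ in closed form. It equals one only for $(d,k)\in\{(3,2),(3,3),(4,2)\}$. In all other cases, the conjecture implies a polynomial statistical-computational gap for a range of ratios.
- We prove a symmetrization lemma showing that hiding the labels of an unbalanced vertex set is no easier than hiding those of a balanced one. This lemma is the reason the upper and lower bounds meet.

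Section 2 fixes notation and tools. Section 3 defines the model and states the results. Section 4 proves the guarantee for coarse recovery, and Section 5 constructs the exact estimator. Section 6 works out examples. Probabilistic estimates and the proof of the lower bound appear in the Supplement.

## 2 Preliminaries

### 2.1 Hypergraphs and partial clique expansion

A hypergraph is a family of $d$-subsets of $V=[n]$. A labeling $y:V\to[k]$ is *balanced* if it uses each label $n/k$ times. A $d$-set is *internal* for $y$ if $y$ is constant on it, and *crossing* otherwise. If no labeling is named, these words refer to the planted one. We identify labels with vertices of the probability simplex $\mathcal S\subset\mathbb R^k$. *Rounding* $x\in\mathcal S^V$ means choosing a largest coordinate at each vertex. Logarithms are natural, and "w.h.p." means with probability $1-o(1)$.

The *partial clique expansion of order $t$* replaces every hyperedge by its sub-tuples of size $t$. Chien, Li and Milenkovic [8] proposed applying tensor methods to this expansion for community detection. The same operation underlies algorithms for random CSPs [3, 14]. We apply it to reweighted induced subhypergraphs.

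### 2.2 Dense models

For $L\times L$ matrices, let $\langle X,Y\rangle=L^{-2}\sum_{ij}X_{ij}Y_{ij}$, let $\mathbf J$ be the all-ones matrix, and put
$$\|X\|_\square=\max_{\alpha,\beta\in\{\pm1\}^L}\langle X,\alpha\beta^\top\rangle .$$
Let $\|X\|_{\rm sdp}$ be the relaxation in which $\alpha_i\beta_j$ is replaced by an inner product of unit vectors. It is the value of a semidefinite program. Grothendieck's inequality gives $\|X\|_\square\le\|X\|_{\rm sdp}\le2\|X\|_\square$.

We use the following form of the dense model theorem. Supplement A includes its short proof, which follows [16, 27].

**Lemma 2.1.** For every $\theta\in(0,1)$ there is $\xi>0$ with the following property. If $0\le M\le B$ entrywise and $\|B-\mathbf J\|_\square\le\xi$, then $\|M-D\|_{\rm sdp}\le\theta$ for some matrix $D$ with entries in $[0,1]$.

## 3 Characterization of the computational threshold

Throughout, $d\ge3$, $k\ge2$ and $\rho>1$ are fixed, and $n\to\infty$ along multiples of $k$. Algorithms know the model parameters.

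**Definition 3.1 (Semirandom hypergraph SBM).** Draw a uniformly random balanced labeling $\sigma$, with communities $V_a=\sigma^{-1}(a)$. Form $H$ by including each internal $d$-set with probability $p$ and each crossing $d$-set with probability $q=p/\rho$, independently. An adversary who sees $\sigma$ and $H$ adds any internal hyperedges and deletes any crossing hyperedges. The algorithm receives the resulting hypergraph $G$ and must output $\sigma$, up to a permutation of the labels.

We write
$$m=pn^d,\qquad \Delta=\frac{p\,(n/k)^{d-1}}{(d-1)!},\qquad \kappa=(1-\rho^{-1/2})^2 .$$
The expected number of hyperedges of $H$ is $\Theta(m)$, and $m=\Theta(n\Delta)$. Without an adversary, the information-theoretic threshold is $\kappa\Delta=\log n$ [9, 21, 29].

### 3.1 Critical ratios

A function $h:[k]^d\to\mathbb R$ is *$t$-wise uniform* if summing out any $d-t$ coordinates leaves a constant function.

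**Definition 3.2.** For $2\le t\le d$, let $\rho_t$ be the largest $r$ such that some $t$-wise uniform $h$ equals $r$ on the $k$ constant strings and takes values in $[0,1]$ on all other strings. Put
$$t^*=\min\{t\ge2:\rho>\rho_t\}.$$

The mean $\bar h$ of such a function equals its mean over strings with $z_1\ne z_2$. Hence $\bar h\le1$, and the maximum exists. By averaging, we may take $h$ to be invariant under permutations of positions and of labels. We also have $\rho_2\ge\dots\ge\rho_d=1$, so $t^*$ is well defined.

**Proposition 3.3.** Let $N(z)$ count the pairs $i<j$ with $z_i=z_j$. Then
$$\rho_2=1+\frac1{(k-1)\binom d2}\sum_{z\text{ nonconstant}}\Big(N(z)-\frac1k\binom d2\Big)_+ .$$
In particular, $\rho_2>1$ if and only if $k(d-2)>d$.

*Proof.* Put $P(z)=N(z)-\binom d2/k$. An invariant $h$ is pairwise uniform exactly when $\sum_z h(z)P(z)=0$. The constant strings contribute $r(k-1)\binom d2$ to this sum. So $r$ is largest when, on the other strings, $h=1$ where $P<0$ and $h=0$ where $P>0$. The formula follows from $\sum_zP(z)=0$. The last claim holds because the maximum of $N$ over nonconstant strings is $\binom{d-1}2$. ∎

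### 3.2 Recovery and hardness results

**Theorem 3.4.** Fix $2\le t\le d$ and $\varepsilon>0$. Suppose that $\rho>\rho_t$ and
$$\kappa\Delta\ \ge\ (1+\varepsilon)\,n^{t/2-1}\log n. \tag{1}$$
Then a randomized polynomial-time algorithm recovers $\sigma$ w.h.p. against every monotone adversary.

For $t=2$, condition (1) is the sharp information-theoretic condition.

To state the lower bound, we define a planted CSP. Draw $x\in\mathbb Z_k^{n/k}$ uniformly. There are $n$ *literals* $(i,c)$ with $c\in\mathbb Z_k$, and $(i,c)$ has value $x_i+c$. Fix a nonnegative function $h$ that is symmetric in its $d$ arguments. In the *planted* distribution, each set of $d$ literals on distinct variables is included independently with probability $qh(z)$, where $z$ lists their values. In the *null* distribution, this probability is $q\bar h$.

**Conjecture 3.1 (Planted CSP conjecture).** Let $t\ge3$ and $\varepsilon>0$, and let $h$ be strictly positive and $(t-1)$-wise uniform. If $qn^d\le n^{t/2-\varepsilon}$, then every randomized polynomial-time test between the two distributions has advantage $o(1)$.

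For $k=2$, this is the hardness hypothesis of Feldman, Perkins and Vempala [13], restricted to symmetric, strictly positive planting distributions. We use the same statement for larger alphabets. It is supported by statistical query [13] and sum-of-squares [23] lower bounds.

**Theorem 3.5.** Let $3\le t\le d$, $\rho\le\rho_{t-1}$ and $m/n\to\infty$. There are a $(t-1)$-wise uniform $h$ and an adversary that only deletes crossing hyperedges, such that $G$ is a planted CSP for $h$ with randomly renamed literals. Moreover:

(a) If $\rho<\rho_{t-1}$ and $m\le n^{t/2-\varepsilon}$, then under Conjecture 3.1 every polynomial-time algorithm recovers $\sigma$ with probability $o(1)$.

(b) If $mD^{t/2-1}=o(n^{t/2})$, then every polynomial $f$ of degree at most $D$ in the clause indicators satisfies
$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\operatorname{Var}_{\rm null}f}.$$

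The proof is in Supplement D. Taking $t=t^*$ in both theorems shows that, under the conjecture, the computational threshold is $m=n^{t^*/2+o(1)}$ whenever $\rho$ is not a critical ratio. Part (b) is unconditional and covers the critical ratios too, but it only restricts low-degree tests.

*Remark 3.1.* Consider a relaxation of maximum likelihood that maximizes $\sum_{e\in H}\xi_e$ over a fixed convex subset of $[0,1]^{\binom Vd}$. If the indicator of the internal sets is its unique optimum, it remains so after monotone changes [12]. So under the hypotheses of Theorem 3.5(a), no efficiently solvable relaxation of this kind has the planted solution as its unique optimum w.h.p., even without an adversary.

Theorem 3.4 follows from the next two lemmas. Both assume its hypotheses, and their conclusions hold w.h.p. simultaneously for all choices of the adversary.

**Lemma 3.6.** For every fixed $\varepsilon_0\in(0,1/2)$, one can compute in randomized polynomial time a list of $O(1)$ labelings, one of which differs from $\sigma$ on at most $\varepsilon_0n$ vertices.

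**Lemma 3.7.** There are a constant $\varepsilon_0\in(0,1/2)$ and a polynomial-time procedure that maps every labeling with $j\le\varepsilon_0n$ errors to a labeling with at most $j/2$ errors. In addition, up to permutations of labels, $\sigma$ is the unique balanced labeling with the most internal hyperedges in $G$.

## 4 Proofs

This section proves Lemma 3.6. The difficulty is that the adversary may expose some structure while hiding the rest, so one spectral step need not reveal $\sigma$. We show that every large vertex set with mixed labels retains a signal of order at most $t$. A convex program confines this signal to a subspace of bounded dimension, which we search exhaustively.

### 4.1 Reduction to balanced labels

**Lemma 4.1.** Let $\rho>\rho_t$ and $\alpha>0$. There is $\delta\in(0,1)$ with the following property. Let $\pi\in\mathcal S$ satisfy $\max_a\pi_a\le1-\alpha$. Let $\nu$ be a nonnegative measure on $[k]^d$ of mass at most $2\rho$, with
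$$\nu(z)\le\pi^{\otimes d}(z)+\delta\quad\text{for nonconstant }z,\qquad \sum_a\nu(a,\dots,a)\ge\rho\sum_a\pi_a^d-\delta. \tag{2}$$
Then there are a set $A\subseteq[d]$ with $1\le|A|\le t$ and labels $(a_i)_{i\in A}$ such that
$$\Big|\sum_z\nu(z)\prod_{i\in A}\big(\mathbf 1[z_i=a_i]-\pi_{a_i}\big)\Big|\ge\delta. \tag{3}$$

*Proof.* Suppose not. By compactness, some pair $(\pi,\nu)$ satisfies the hypotheses with $\delta=0$ and makes all the sums in (3) vanish. Let $Z$ be the mass of $\nu$. Expanding products of indicators around $\pi$ shows that all $t$-dimensional marginals of $\psi=\nu-Z\pi^{\otimes d}$ are zero. In particular,
$$Z\Big(1-\sum_a\pi_a^2\Big)=\nu(z_1\ne z_2)\le1-\sum_a\pi_a^2 .$$
Since $\pi$ is not a point mass, $Z\le1$.

Let $\tilde\psi$ and $\tilde\pi$ be the averages of $\psi$ and $\pi^{\otimes d}$ over all permutations $\tau$ of the labels. Put $c=k^{-1}\sum_a\pi_a^d$. The AM–GM inequality gives
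$$\tilde\pi(z)=\mathbb E_\tau\prod_{i=1}^d\pi_{\tau(z_i)}\le\frac1d\sum_{i=1}^d\mathbb E_\tau\,\pi_{\tau(z_i)}^d=c .$$

The function $h=Z+\tilde\psi/c$ is $t$-wise uniform. On nonconstant strings, $-Z\tilde\pi\le\tilde\psi\le(1-Z)\tilde\pi$, so $0\le h\le1$. On constant strings, $\tilde\psi$ has a common value that is at least $(\rho-Z)c$, so $h\ge\rho$. This contradicts $\rho>\rho_t$. ∎

### 4.2 Reweighting the partial expansion

We first reduce the density. Put
$$\mu=n^{-t/2}(\log n)^{3/4},\qquad p'=\tfrac12\,d!\,\mu\,n^{t-d},\qquad q'=p'/\rho .$$
By (1), $p'\le p$ for large $n$. Independently for every $d$-set, keep it with probability $p'/p$ and give it a uniformly random order. This turns $G$ and $H$ into sets of tuples $G'$ and $H'$. Every internal tuple of $H'$ lies in $G'$, and every crossing tuple of $G'$ lies in $H'$.

Let $\mathbf i=(i_1,\dots,i_t)$ be a tuple of distinct positions. For $e\in G'$, write $(e_{i_1},\dots,e_{i_t})$ as $(I_e,J_e)$ if $t$ is even and as $(I_e,J_e,u_e)$ if $t$ is odd. Here $I_e,J_e\in V^{\lfloor t/2\rfloor}$ and $u_e\in V$. Let $E_{I,J}$ denote a matrix unit. Given weights $w_e$ and pair weights $W_{ee'}$, define
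$$
M_{\mathbf i}=
\begin{cases}
\displaystyle\frac1\mu\sum_e w_e\,E_{I_e,J_e}, & t\text{ even},\\[3mm]
\displaystyle\frac1{n\mu^2}\sum_{e\ne e':\,u_e=u_{e'}}W_{ee'}\,E_{(I_e,I_{e'}),(J_e,J_{e'})}, & t\text{ odd}.
\end{cases}
\tag{4}
$$
This matrix has dimension $L=n^{t/2}$ for even $t$ and $L=n^{t-1}$ for odd $t$. The odd case uses the Cauchy–Schwarz construction from CSP refutation [3, 11].

For $U\subseteq V$ and a constant $\theta\in(0,1)$, let $\mathsf P(U)$ be the following program on the tuples of $G'$ contained in $U$.

> Maximize $\sum_ew_e$ subject to:
>
> 1. $0\le w_e\le1$ and $\sum_ew_e\le2p'|U|^d/d!$.
> 2. If $t$ is odd, then $0\le W_{ee'}\le1$, $W_{ee}=w_e$ and $W\succeq ww^\top$.
> 3. For each $\mathbf i$, $\|M_{\mathbf i}-D_{\mathbf i}\|_{\rm sdp}\le\theta$, where $D_{\mathbf i}$ is a matrix variable with entries in $[0,1]$.

The feasible set is bounded, convex and contains the origin. The ellipsoid method solves the program to inverse-polynomial accuracy in polynomial time. All later inequalities have slack, so we ignore numerical error. Reweighting against a monotone adversary has been used in matrix completion [7], and constraint 3 is a form of algorithmic sparse regularity [10].

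**Lemma 4.2.** Fix $\theta,\eta,\delta\in(0,1)$. W.h.p., the following holds for every $U$ with $|U|\ge\eta n$. If $w$ is optimal for $\mathsf P(U)$, then
$$\pi_a=\frac{|U\cap V_a|}{|U|},\qquad \nu(z)=\frac{d!}{q'|U|^d}\sum_{e:\,\sigma(e)=z}w_e$$
satisfy (2), and $\nu$ has mass at most $2\rho$.

*Proof.* The mass bound is constraint 1. Since $p'n^d/n\to\infty$, Chernoff's inequality and a union bound show the following for all $U$ and $z$ at once. The number of tuples of $H'$ in $U$ with label string $z$ is
$$p'_z\,|U|^d\,\pi^{\otimes d}(z)/d!+o(p'n^d),$$
where $p'_z=p'$ for constant $z$ and $p'_z=q'$ otherwise. Crossing tuples of $G'$ belong to $H'$, so the first part of (2) follows.

Let $w^*$ be the indicator of the tuples of $G'\cap H'$ in $U$, and let $W^*=w^*w^{*\top}$. This pair satisfies constraint 2, and the counts above give constraint 1. Lemma B.1 in the Supplement shows that constraint 3 can be met for the indicator of every subset of $H'$. Hence $\sum_ew_e\ge\sum_ew_e^*$.

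Now $w^*$ gives weight one to *every* crossing tuple of $G'$ in $U$. The internal weight of $w$ is therefore at least that of $w^*$, which is the number of internal tuples of $H'$ in $U$. This gives the second part of (2). ∎

**Lemma 4.3.** From any feasible point of $\mathsf P(U)$, one can compute a subspace $\mathcal W_U\subseteq\mathbb R^V$ of dimension at most $d^t\theta^{-2}$ with the following property. For all $\mathbf i$ and all $f_1,\dots,f_t:V\to[-1,1]$,
$$\Big(\frac1{\mu n^t}\sum_ew_e\prod_{j=1}^tf_j(e_{i_j})\Big)^2\le\frac{\|\Pi_Uf_1\|_2}{\sqrt n}+2\theta+o(1),$$
where $\Pi_U$ is the orthogonal projection onto $\mathcal W_U$.

*Proof.* Reshape $D_{\mathbf i}$ into an $n\times(L^2/n)$ matrix $D'$ whose rows are indexed by the first vertex coordinate. Since $\|D'\|_F\le L$, at most $\theta^{-2}$ of its singular values exceed $\theta L$. Let $\mathcal W_U$ be spanned by the corresponding left singular vectors, over all $\mathbf i$.

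Let $F$ be the quantity being squared. Let $\alpha$ and $\beta$ be the tensor products of the functions $f_j$ belonging to $I_e$ and to $J_e$, respectively. Constraint 1 gives $\sum_e w_e\le\mu n^t$, so $|F|\le1$. For even $t$, it follows that
$$F^2\le|F|=|\langle M_{\mathbf i},\alpha\beta^\top\rangle|.$$
For odd $t$, Cauchy–Schwarz and constraint 2 give
$$F^2\le\frac n{(\mu n^t)^2}\sum_{u\in V}\Big(\sum_{e:\,u_e=u}w_e\alpha(I_e)\beta(J_e)\Big)^2\le\big\langle M_{\mathbf i},(\alpha\otimes\alpha)(\beta\otimes\beta)^\top\big\rangle+\frac n{\mu n^t}.$$
The last term is $o(1)$.

In both cases, replacing $M_{\mathbf i}$ by $D_{\mathbf i}$ costs at most $\theta$. The resulting inner product is $L^{-2}f_1^\top D'R$ for a vector $R$ with entries in $[-1,1]$. Finally, $\|R\|_2\le L/\sqrt n$ and $\|f_1^\top D'\|_2\le L\|\Pi_Uf_1\|_2+\theta L\sqrt n$. ∎

### 4.3 Proof of Lemma 3.6

We improve a fractional labeling one step at a time. The use of its level sets resembles multicalibration [19], and the search is a subspace enumeration as in [4, 20].

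Take $\delta$ from Lemma 4.1 with $\alpha=\varepsilon_0/2$. Define, in order,
$$\omega=\frac{\delta}{8\rho t},\quad \eta=\frac{\varepsilon_0}{2(1+1/\omega)^k},\quad \theta=\frac14\Big(\frac{\delta\eta^d}{4\rho}\Big)^2,\quad \delta_0=\min\{\theta,\ \omega\sqrt\eta\}.$$

Given $g\in\mathcal S^V$, partition $V$ into *cells* according to $(\lfloor g_{v,a}/\omega\rfloor)_{a\in[k]}$. There are at most $(1+1/\omega)^k$ cells. Solve $\mathsf P(U)$ for every cell $U$ with $|U|\ge\eta n$. Let $\mathcal W$ be the span of their indicators $\mathbf 1_U$ and their subspaces $\mathcal W_U$. Its dimension is bounded. Let $\Pi$ be the projection onto $\mathcal W$, and define the $n\times k$ residual $f$ by
$$f_a(v)=\mathbf 1[\sigma(v)=a]-g_{v,a}.$$

*Claim.* If the rounding of $g$ has more than $\varepsilon_0n$ errors, then $\|\Pi f\|_F\ge\delta_0\sqrt n$.

Cells smaller than $\eta n$ hold at most $\varepsilon_0n/2$ vertices in total. So some cell $U$ with $|U|\ge\eta n$ has error fraction above $\varepsilon_0/2$. Let $\pi$ be its label distribution. If some $f_a$ has mean larger than $\omega$ in absolute value on $U$, projecting onto $\mathbf 1_U$ proves the claim.

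Otherwise, $|g_{v,a}-\pi_a|\le2\omega$ for all $v\in U$ and all $a$. If some $\pi_a$ exceeded $1-\varepsilon_0/2$, then $g_{v,a}>1/2$ throughout $U$, and the error fraction would be below $\varepsilon_0/2$. Hence $\max_a\pi_a\le1-\varepsilon_0/2$. Lemmas 4.2 and 4.1 now provide $A$ and $(a_i)$ satisfying (3).

Replace each factor in (3) by the corresponding value $f_{a_i}(e_i)$. This changes the sum by at most $2\rho\cdot t\cdot2\omega=\delta/2$. Since $\mu n^t=2p'n^d/d!$, we obtain
$$\frac1{\mu n^t}\Big|\sum_ew_e\prod_{i\in A}f_{a_i}(e_i)\Big|\ge\frac{\delta\eta^d}{4\rho}=2\sqrt\theta .$$
Apply Lemma 4.3 to a tuple $\mathbf i$ that lists $A$ first, with the constant function $1$ in the remaining positions. It gives $\|\Pi f\|_F\ge(2\theta-o(1))\sqrt n$, which proves the claim.

Now take a $(\delta_0\sqrt n/2)$-net of the ball of radius $\sqrt{2n}$ in $\mathcal W^k$. It has bounded size. For each net point $b$, form a *child* $g'$ by projecting every row of $g+b$ onto $\mathcal S$. This projection does not increase the distance to $\sigma$. When the claim applies, the net point nearest to $\Pi f$ gives
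$$\|\sigma-g'\|_F^2\le\|f\|_F^2-\|\Pi f\|_F^2+\|\Pi f-b\|_F^2\le\|f\|_F^2-\tfrac34\delta_0^2n .$$

Start from $g\equiv1/k$, for which $\|f\|_F^2\le n$. Generate all descendants to depth $\lceil2/\delta_0^2\rceil$, and output the roundings of all nodes. The list has bounded size. If every rounding had more than $\varepsilon_0n$ errors, the squared distance would become negative along some branch. ∎

## 5 Construction of the exact estimator

Majority voting cannot finish the recovery, because the adversary can attach arbitrarily many hyperedges to the misclassified vertices. We instead identify a small set of suspects and solve a linear program that penalizes changes outside it.

Let $X_v$ count the internal hyperedges of $H$ containing $v$. For $a\ne\sigma(v)$, let $Y_{v,a}$ count the hyperedges $e\in H$ with $v\in e$ and $e\setminus\{v\}\subseteq V_a$. Let $e_2(S)$ count the hyperedges of $H$ with at least two vertices in $S$. Put $K=6k^{d-1}$. The next lemma is proved in Supplement C.

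**Lemma 5.1.** If $\kappa\Delta\ge(1+\varepsilon)\log n$, there is a constant $\gamma\in(0,1)$ such that each of the following holds w.h.p.

(i) $X_v\ge\max\{Y_{v,a},\Delta/\rho\}+3\gamma\Delta$ for all $v$ and $a\ne\sigma(v)$.

(ii) All but $o(n)$ vertices satisfy $Y_{v,a}\le\Delta/\rho+\gamma\Delta$ for all $a\ne\sigma(v)$.

(iii) All degrees in $H$ are at most $K\Delta$.

(iv) For each fixed $\zeta\in(0,1)$, there is a constant $\alpha(\zeta)>0$ such that $e_2(S)\le\zeta\Delta|S|$ whenever $|S|\le\alpha(\zeta)n$.

(v) For each fixed $\alpha>0$, every balanced labeling at distance more than $\alpha n$ from all relabelings of $\sigma$ has fewer internal hyperedges in $H$ than $\sigma$.

For $x\in\mathcal S^V$, define
$$\phi_e(x)=\sum_a\min_{v\in e}x_{v,a}\in[0,1],\qquad \Phi_G(x)=\sum_{e\in G}\phi_e(x).$$
This is the usual relaxation for hypergraph multiway cut [6]. On labelings it counts internal hyperedges. Added hyperedges have $\phi_e(\sigma)=1$ and deleted ones have $\phi_e(\sigma)=0$, so
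$$\Phi_G(\sigma)-\Phi_G(x)\ge\Phi_H(\sigma)-\Phi_H(x). \tag{5}$$
Put $\alpha_1=\alpha(\gamma/(d+k))$ and $\lambda=2(d+k)K\Delta$.

**Lemma 5.2.** On the events of Lemma 5.1, let $|Z|\le\alpha_1n/2$ and $x\in\mathcal S^V$. With $s_v=1-x_{v,\sigma(v)}$,
$$\Phi_G(\sigma)-\Phi_G(x)\ge2\gamma\Delta\sum_vs_v-\lambda\sum_{v\notin Z}s_v .$$

*Proof.* Let $s_e^{(2)}$ be the second largest value of $s$ on $e$. For an internal $e$,
$$\phi_e(x)\le1-\max_{v\in e}s_v+\min_{v\in e}s_v\le1-\sum_{v\in e}s_v+d\,s_e^{(2)} .$$
For a crossing $e$, consider the term of $\phi_e$ with label $a$. If at least two vertices of $e$ lie outside $V_a$, this term is at most $s_e^{(2)}$. If exactly one vertex $v$ does, it is at most $x_{v,a}$. Summing over $H$ gives
$$\Phi_H(\sigma)-\Phi_H(x)\ge\sum_v\Big(X_vs_v-\sum_{a\ne\sigma(v)}Y_{v,a}x_{v,a}\Big)-(d+k)\sum_{e\in H}s_e^{(2)} .$$
By (i), the first sum is at least $3\gamma\Delta\sum_vs_v$.

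Next, every $S\subseteq V$ satisfies
$$(d+k)\,e_2(S)\le\gamma\Delta|S|+\lambda|S\setminus Z| .$$
For $|S|\le\alpha_1n$ this is (iv). For larger $S$ it follows from (iii) and $|S\setminus Z|\ge|S|/2$. Apply this inequality to $S=\{v:s_v>r\}$ and integrate over $r\in[0,1]$. The result is
$$(d+k)\sum_{e\in H}s_e^{(2)}\le\gamma\Delta\sum_vs_v+\lambda\sum_{v\notin Z}s_v .$$
Together with (5), this proves the lemma. ∎

*Proof of Lemma 3.7.* Let $y$ be the current labeling. Call $e\in G$ a *$(v,a)$-witness* if $v\in e$, $y(v)\ne a$, and $y=a$ on $e\setminus\{v\}$. The procedure has three steps.

1. Greedily choose a maximal family $\mathcal M$ of witnesses in which every degree is at most $Q=\lceil2K\Delta\rceil$. Let $T$ be the set of vertices of degree exactly $Q$.
2. Let $U$ consist of $T$ and all vertices $v$ for which, for some $a$, $\mathcal M$ contains at least $\Delta/\rho+2\gamma\Delta$ $(v,a)$-witnesses.
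3. Maximize $\Phi_G(x)+\lambda\sum_{v\notin U}x_{v,y(v)}$ over $x\in\mathcal S^V$ by linear programming, and round the solution.

Let $F$ be the error set of $y$, with $|F|\le\varepsilon_0n$.

*The set $U$ is small.* At most $Q|F|$ members of $\mathcal M$ meet $F$, and they have at most $dQ|F|$ vertex incidences. Every other member of $\mathcal M$ is crossing for $\sigma$, and hence belongs to $H$.

By (iii), each vertex of $T$ lies in at least $Q/2$ members that meet $F$. Thus $|T|\le2d|F|$. Similarly, each vertex of $U\setminus T$ that satisfies (ii) lies in at least $\gamma\Delta$ members that meet $F$. Therefore
$$|U|\le(2d+3dK/\gamma)|F|+o(n).$$
For small enough $\varepsilon_0$, this gives $|U\cup F|\le\alpha_1n/2$.

*The set $U$ contains almost all errors.* Let $v\in F\setminus U$. Consider an internal hyperedge of $H$ through $v$ whose other vertices avoid $F\cup T$. It is a $(v,\sigma(v))$-witness with no vertex in $T$, so by maximality it belongs to $\mathcal M$. Since $v\notin U$, there are fewer than $\Delta/\rho+2\gamma\Delta$ such hyperedges. By (i), at least $\gamma\Delta$ hyperedges of $H$ through $v$ contain another vertex of $F\cup T$.

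Set
$$\zeta=\frac{\gamma^2}{4(d+k)Kd(2d+1)},$$
and require $(2d+1)\varepsilon_0\le\alpha(\zeta)$. Then (iv) gives
$$\gamma\Delta|F\setminus U|\le d\,e_2(F\cup T)\le d(2d+1)\zeta\Delta|F|. \tag{6}$$

*The error halves.* Let $x$ be optimal in step 3. Comparing its objective with that of $\sigma$ gives
$$\Phi_G(\sigma)-\Phi_G(x)\le\lambda|F\setminus U|-\lambda\sum_{v\notin U\cup F}s_v .$$
Lemma 5.2 with $Z=U\cup F$ now yields $2\gamma\Delta\sum_vs_v\le\lambda|F\setminus U|$. A vertex that is rounded incorrectly has $s_v\ge1/2$. By (6), the number of such vertices is at most
$$\frac{\lambda|F\setminus U|}{\gamma\Delta}\le\frac{|F|}2 .$$

*Uniqueness.* Suppose a balanced labeling is within distance $\alpha_1n/2$ of a relabeling of $\sigma$. Undo the relabeling and apply Lemma 5.2 with $Z$ equal to the error set. The labeling is strictly worse than $\sigma$ unless $Z$ is empty. All other balanced labelings are covered by (v) and (5). ∎

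*Proof of Theorem 3.4.* Take $\varepsilon_0$ from Lemma 3.7 and compute the list of Lemma 3.6. Apply the procedure of Lemma 3.7 to each member $\lceil\log_2n\rceil+1$ times. One of the results is $\sigma$. Among the balanced results, output one with the most internal hyperedges in $G$. By Lemma 3.7, it is $\sigma$ up to relabeling. ∎

The constants in the running time depend on $d,k,\rho,\varepsilon$ and are large.

## 6 Examples

**Three-vertex hyperedges.** For $d=3$, Proposition 3.3 gives $\rho_2=\max\{1,k-2\}$. With two or three communities, the information-theoretic threshold is always attainable. With $k\ge4$ communities, it is attainable when $p>(k-2)q$.

**Two communities.** Write labels as signs, and let $\chi_j(z)$ be the average of all products of $j$ distinct coordinates. An invariant $h$ is a combination of the $\chi_j$ with $j$ even. It is $t$-wise uniform exactly when the terms with $1\le j\le t$ are absent. So $t^*$ is even.

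For $d=5$, we get $\rho_2=2$ and $\rho_4=1$. For $d=7$, we get $\rho_2=5$ and $\rho_6=1$. To find $\rho_4$ when $d=7$, write $h=c+b\chi_6$. On nonconstant strings, $\chi_6$ takes the values $-5/7$, $3/7$ and $-1/7$. The optimum is $c=5/8$ and $b=7/8$, so $\rho_4=3/2$.

The table collects these cases. The lower bounds in rows with exponent above one assume Conjecture 3.1.

| $d$ | $k$ | Ratio $p/q$ | Hyperedges needed in polynomial time |
|---|---|---|---|
| 3 | 2, 3 | any | sharp $n\log n$ threshold |
| 3 | $\ge4$ | above $k-2$ | sharp $n\log n$ threshold |
| 3 | $\ge4$ | below $k-2$ | $n^{3/2+o(1)}$ |
| 4 | 2 | any | sharp $n\log n$ threshold |
| 5 | 2 | above $2$ | sharp $n\log n$ threshold |
| 5 | 2 | below $2$ | $n^{2+o(1)}$ |
| 7 | 2 | above $5$ | sharp $n\log n$ threshold |
| 7 | 2 | between $3/2$ and $5$ | $n^{2+o(1)}$ |
| 7 | 2 | below $3/2$ | $n^{3+o(1)}$ |

In every row, exhaustive search succeeds at the $n\log n$ threshold, because the proof of Lemma 3.7 only uses $\kappa\Delta\ge(1+\varepsilon)\log n$.

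# Supplement

## A Proof of Lemma 2.1

Let $\mathcal C$ be the convex hull of the matrices $\alpha\beta^\top$ with sign vectors $\alpha,\beta$. It contains $\mathbf J$ and is closed under negation and entrywise products. By the minimax theorem,
$$\min_{0\le D\le1}\|M-D\|_\square=\max_{X\in\mathcal C}\big(\langle M,X\rangle-\langle\mathbf J,X_+\rangle\big)\le\max_{X\in\mathcal C}\langle B-\mathbf J,X_+\rangle,$$
where $X_+$ is the entrywise positive part.

Choose a polynomial within $\theta/12$ of $x_+$ on $[-1,1]$, and let $C$ be the sum of the absolute values of its coefficients. Applying it entrywise bounds the right side by $C\xi+(2+\xi)\theta/12$. This is at most $\theta/2$ for small $\xi$. Grothendieck's inequality finishes the proof. ∎

## B Feasibility of the original hyperedges

**Lemma B.1.** Fix $\theta\in(0,1)$. W.h.p., for every subset of $H'$ with indicator $w$ and $W=ww^\top$, each matrix $M_{\mathbf i}$ is within $\theta$ in $\|\cdot\|_{\rm sdp}$ of a matrix with entries in $[0,1]$.

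*Proof.* Place an independent Poisson number of points, with mean $2p'/d!$, on each tuple in $V^d$. A given $d$-set receives a point on some ordering with probability $1-e^{-2p'}\ge p'$, and a uniformly chosen such point has a uniform order. We can therefore couple the points so that they contain $H'$.

Fix $\mathbf i$. The projected counts on $V^t$ are independent Poisson variables with mean $\mu$. Let $B$ be the matrix (4) formed from all the points, with unit weights. Then $0\le M_{\mathbf i}\le B$ for every subset of $H'$. By Lemma 2.1, it suffices to show that $\|B-\mathbf J\|_\square=o(1)$ w.h.p.

*Even $t$.* For fixed sign vectors and $\xi\in(0,1)$, Bernstein's inequality gives
$$\mathbb P\big(\langle B-\mathbf J,\alpha\beta^\top\rangle>\xi\big)\le e^{-c\xi^2\mu L^2}.$$
Since $\mu L\to\infty$, a union bound over the $4^L$ choices finishes this case.

*Odd $t$.* For $u\in V$, let $A_u$ be the $\sqrt L\times\sqrt L$ matrix of projected counts with last coordinate $u$. Write $B=(n\mu^2)^{-1}\sum_uB_u$, where $B_u$ counts ordered pairs of distinct points with last coordinate $u$. The matrices $B_u$ are independent, and $0\le B_u\le A_u\otimes A_u$. The factorial moments of the Poisson distribution give $\mathbb EB_u=\mu^2\mathbf J$.

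Each row or column sum of $A_u$ is Poisson with mean $\mu\sqrt L\le n^{-0.4}$. Call $u$ *bad* if one of these sums exceeds $10t$. This has probability at most $2\sqrt L\,n^{-4t}\le n^{-3t}$, so w.h.p. no $u$ is bad. Let $B'_u=B_u\mathbf 1[u\text{ is not bad}]$.

The entries of $B_u$ sum to at most the square of a Poisson variable with mean at most $L$. By Cauchy–Schwarz,
$$\Big\|\frac1{n\mu^2}\sum_u\mathbb EB_u'-\mathbf J\Big\|_\square=O(\mu^{-2}n^{-3t/2})=o(1).$$

Put $R=(10t)^2$ and $\Lambda=n\mu^2L=(\log n)^{3/2}$. All row and column sums of $B_u'$ are at most $R$, so $\|B_u'\|_{\rm op}\le R$. The matrices $\mathbb E[B_u'B_u'^\top]$ and $\mathbb E[B_u'^\top B_u']$ are symmetric and entrywise nonnegative, with row sums at most $R\mu^2L$. Their sums over $u$ therefore have norm at most $R\Lambda$.

The matrix Bernstein inequality [28] states the following. If $Z_u$ are independent centered $L\times L$ matrices of norm at most $b$, and both $\|\sum_u\mathbb EZ_uZ_u^\top\|_{\rm op}$ and $\|\sum_u\mathbb EZ_u^\top Z_u\|_{\rm op}$ are at most $v$, then
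$$\mathbb P\Big(\Big\|\sum_uZ_u\Big\|_{\rm op}\ge r\Big)\le2L\exp\Big(-\frac{r^2}{2v+2br/3}\Big).$$
Apply it to $Z_u=B_u'-\mathbb EB_u'$, with $b=2R$ and $v=R\Lambda$. W.h.p.,
$$\Big\|\sum_uZ_u\Big\|_{\rm op}=O\big(\sqrt{\Lambda\log n}+\log n\big)=o(\Lambda).$$
Since $\|X\|_\square\le\|X\|_{\rm op}/L$, we conclude that $\|B-\mathbf J\|_\square=o(1)$. ∎

## C Proof of Lemma 5.1

(i) The variables $X_v$ and $Y_{v,a}$ are independent binomials, with means $(1-o(1))\Delta$ and at most $\Delta/\rho$. Put $b=\log\sqrt\rho$. Then
$$\mathbb Ee^{-bX_v}\le e^{-(1-o(1))\Delta(1-\rho^{-1/2})},\qquad \max\big\{\mathbb Ee^{bY_{v,a}},\,e^{b\Delta/\rho}\big\}\le e^{(\Delta/\rho)(\sqrt\rho-1)} .$$
By Markov's inequality, (i) fails at $(v,a)$ with probability at most $2e^{-(\kappa-3\gamma b-o(1))\Delta}$. For small $\gamma$, this is at most $2n^{-1-\varepsilon/2}$. Take a union bound.

(ii) By Chebyshev's inequality, a given vertex fails with probability at most $k/(\gamma^2\Delta)=o(1)$. Apply Markov's inequality to the number of failures.

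(iii) Each degree has mean at most $k^{d-1}\Delta=K\Delta/6$. So it exceeds $K\Delta$ with probability at most $2^{-K\Delta}=o(1/n)$.

(iv) For $|S|=s$, we have $\mathbb Ee_2(S)\le C\Delta s^2/n$ with $C=(d-1)!\,k^{d-1}$. Take $\alpha(\zeta)=\zeta^2/(e^3C^2)$. For $s\le\alpha(\zeta)n$, Chernoff's inequality gives
$$\mathbb P\big(e_2(S)>\zeta\Delta s\big)\le\Big(\frac{eCs}{\zeta n}\Big)^{\zeta\Delta s}\le\Big(\frac s{en}\Big)^{\zeta\Delta s/2}.$$
There are at most $(en/s)^s$ sets of size $s$. The total failure probability is at most $\sum_{s\ge1}e^{-s(\zeta\Delta/2-1)}=o(1)$.

(v) Let $y$ be balanced, and put $P_{ab}=(k/n)|V_a\cap y^{-1}(b)|$. The matrix $P$ is doubly stochastic. Since $y$ and $\sigma$ have equally many internal $d$-sets,
$$\mathbb E[\Phi_H(\sigma)-\Phi_H(y)]=(p-q)\frac{(n/k)^d}{d!}\Big(k-\sum_{a,b}P_{ab}^d+O(1/n)\Big).$$
The function $k-\sum_{a,b}P_{ab}^d$ is continuous and nonnegative, and it vanishes only at permutation matrices. For the labelings in (v), the expectation is therefore at least $cm$ for a constant $c>0$. Chernoff's inequality bounds the failure probability for each by $e^{-\Omega(m)}$. Since $m/n\to\infty$, a union bound over at most $k^n$ labelings completes the proof. ∎

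## D Proof of Theorem 3.5

Take an invariant function attaining $\rho_{t-1}$. Let $h$ be the convex combination of this function and the constant $1$ that equals $\rho$ on constant strings. Then $h$ is $(t-1)$-wise uniform, it lies in $[0,1]$ on nonconstant strings, and $0<\bar h\le1$. It is strictly positive if $\rho<\rho_{t-1}$.

Draw $x$ and a uniformly random bijection from the literals to $V$. The values of the literals define a uniformly random balanced labeling $\sigma$. The adversary, given $\sigma$, samples $x$ and the bijection from their conditional law. It then acts in two steps.

1. It deletes every hyperedge containing two literals of the same variable. Such literals have different values, so these hyperedges are crossing.
2. It keeps each remaining crossing hyperedge $e$ independently with probability $h(\sigma(e))$.

Internal hyperedges already have probability $p=q\rho$. The result is exactly the planted CSP with renamed literals.

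**Part (a).** Given a CSP instance, rename its literals at random and run the recovery algorithm. Let $N_0=k\binom{n/k}d$. Declare "planted" if the output is balanced and has at least $(p+q)N_0/2$ internal hyperedges.

Under the planted law, $\sigma$ passes this test w.h.p. Under the null law, each balanced labeling has at most $q\bar hN_0\le qN_0$ internal hyperedges in expectation. Since $m/n\to\infty$, Chernoff's inequality and a union bound show that w.h.p. none passes. The advantage of the test is thus at least the recovery probability minus $o(1)$. Conjecture 3.1 gives the claim.

**Part (b).** We bound the low-degree likelihood ratio by the standard two-replica calculation [24]. Put $\bar q=q\bar h$ and $h_0=h-\bar h$. For a possible clause $e$ with values $z_e(x)$, let
$$y_e(x)=\frac{q\,h_0(z_e(x))}{\sqrt{\bar q(1-\bar q)}} .$$
Products of standardized clause indicators form an orthonormal basis under the null law. By Cauchy–Schwarz, it suffices to show that
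$$\Gamma=\sum_{1\le|\mathcal F|\le D}\Big(\mathbb E_x\prod_{e\in\mathcal F}y_e(x)\Big)^2=o(1),$$
where $\mathcal F$ ranges over sets of possible clauses.

Let $x'$ be an independent copy of $x$, and put $R=\sum_ey_e(x)y_e(x')$. Every term in the expansion of $\mathbb ER^j$ is a square. Hence
$$\Gamma\le\sum_{j=1}^D\frac{\mathbb ER^j}{j!}.$$

Put $u=x-x'$, which is uniform on $\mathbb Z_k^{n/k}$. Grouping clauses by their set $S$ of variables gives $R=\sum_{|S|=d}\Psi(u_S)$, where
$$\Psi(u_S)=\frac{q^2}{\bar q(1-\bar q)}\sum_{z\in\mathbb Z_k^d}h_0(z)\,h_0(z+u_S).$$
The kernel $\Psi$ is symmetric and is $O(q)$. Its conditional expectation given any $t-1$ coordinates is zero. The Hoeffding decomposition of $R$ is therefore
$$R=\sum_{s=t}^dR_s,\qquad R_s=\binom{n/k-s}{d-s}\sum_{|S|=s}\Psi_s(u_S),$$
where the summands $\Psi_s(u_S)$ are orthogonal and are $O(q)$. Thus $\mathbb ER=0$ and $\|R_s\|_2=O(mn^{-s/2})$.

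Hypercontractivity on uniform product spaces [26, Chapter 10] states that a function $f$ of degree at most $s$ on $\mathbb Z_k^{n/k}$ satisfies $\|f\|_j\le(kj)^{s/2}\|f\|_2$ for $j\ge2$. Our assumptions imply $D=o(n)$. So for $2\le j\le D$, we have $\|R\|_j\le Cm(j/n)^{t/2}$ for a constant $C$. Using $j!\ge(j/e)^j$, we conclude that
$$\Gamma\le\sum_{j=2}^D\Big(\frac{eC\,m\,D^{t/2-1}}{n^{t/2}}\Big)^j=o(1).\qquad∎$$
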